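# Overlapping correlation clustering from few similarities: a Jaccard approximation scheme for a bounded number of labels

Claude

*Autonomous unpublished manuscript*

**Abstract** In overlapping correlation clustering, each of $n$ objects receives at most $p$ out of $k$ labels, and the Jaccard coefficients of the label sets should match given pairwise similarities with the least total absolute error. We give a randomized $(1+\varepsilon)$-approximation for arbitrary similarities in $[0,1]$. It adaptively queries $\tilde O(nk/\varepsilon^2)+\mathrm{poly}(k/\varepsilon)\log^3 n$ pairs and runs in time $2^{\mathrm{poly}(k/\varepsilon)}\,n\,\mathrm{polylog}\,n$, which is sublinear in the input size for fixed $k$ and $\varepsilon$. The number of queries is optimal up to logarithmic factors when $p\ge k/2\ge 1$, $\varepsilon$ is small, and $n$ exceeds a sufficiently large polynomial in $k/\varepsilon$. If running time is unrestricted, $\tilde O(nk^2/\varepsilon^2)$ queries suffice for every $n$. In contrast, for $k\ge3$ and $p\ge2$, any finite approximation ratio needs $\Omega(n^2)$ queries if the pairs are chosen in advance, or if the Jaccard coefficient is replaced by the set-intersection indicator.

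**Keywords** Overlapping clustering · Correlation clustering · Approximation schemes · Query complexity · Sublinear algorithms

## 1 Introduction

Proteins, documents and trajectories often belong to several groups at once. They can also be expensive to compare, since a single similarity may require a sequence alignment or a human judgment. One would therefore like to find overlapping clusters of guaranteed quality while comparing few pairs.

Bonchi, Gionis and Ukkonen [8] extended correlation clustering [5] to overlapping clusters. They map every object to a set of labels, and ask that the similarities of the label sets reproduce those of the objects. They proved the problem NP-hard and proposed a local search, which has no approximation guarantee. In their experiments most pairs could be discarded at random with little loss, and they left open how the pairs should be selected actively.

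In this paper we address approximation and active selection together, for the Jaccard coefficient. The guarantee is multiplicative and holds on every input. It must therefore cope with very small clusters, with adversarial errors, and with instances of optimal cost zero. Since $k$ labels form up to $2^k-1$ label sets, treating each set as a cluster would need a number of queries exponential in $k$. We show that, for large $n$, the dependence on $k$ is nearly linear.

Our results are the following.

- We give a $(1+\varepsilon)$-approximation for every $p\le k$. It makes $\tilde O(nk/\varepsilon^2)+\mathrm{poly}(k/\varepsilon)\log^3n$ queries and takes time $2^{\mathrm{poly}(k/\varepsilon)}n\,\mathrm{polylog}\,n$. Both $k$ and $p$ are respected exactly (Theorem 2, Sect. 4).
- We prove that $\tilde\Omega(nk/\varepsilon^2)$ queries are necessary when $p\ge k/2\ge1$, $\varepsilon$ is small, and $n$ is at least a large constant times $k^2/\varepsilon^3$. For large $n$, this determines the query complexity of the problem without a local constraint, up to logarithmic factors (Theorem 1, Sect. 3.1).
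- We show that a finite ratio is impossible with $o(n^2)$ queries for random pruning when $k\ge3$, and for the set-intersection measure when $p\ge 2$ (Proposition 1, Sect. 3.1).
- With unrestricted running time, we show that $\tilde O(nk^2/\varepsilon^2)$ queries suffice for all $n$, with no additive term (Theorem 3, Sect. 5).

The algorithm rests on a rigidity property. Label sets can be represented by unit vectors so that any two labelings of cost at most $m$ agree, up to an isometry, on all but $O(k^2\sqrt m)$ objects. Once the isometry is guessed, the objective nearly decouples into one triangulation problem per object. The remaining interactions lie in a core so small that an additive approximation suffices there. One small sample per object serves all guesses at once.

Earlier work, including the sources of the techniques we use, is discussed in Sect. 6, and open questions in Sect. 7.

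## 2 Problem definition

### 2.1 Overlapping clustering

Let $V$ be a set of $n\ge3$ objects. Each of the $P=\binom n2$ unordered pairs has a similarity $s(u,v)\in[0,1]$. For $1\le p\le k$, let $\Lambda$ be the family of non-empty subsets of $\{1,\dots,k\}$ of size at most $p$. Write $J(a,b)=|a\cap b|/|a\cup b|$. A *labeling* is a map $\ell:V\to\Lambda$, and its cost is
$$C(\ell)=\sum_{\{u,v\}}\big|J(\ell(u),\ell(v))-s(u,v)\big| .$$
We denote an optimal labeling by $\ell^*$ and its cost by $\mathrm{OPT}$. This is the variant $(\mathtt f,J,p)$ of [8]. Summing over $V\times V$, as is done there, doubles the cost and adds a non-negative constant, so approximation guarantees carry over.

For two labelings, define
$$\operatorname{dist}(\ell,\ell')=\sum_{\{u,v\}}\big|J(\ell(u),\ell(v))-J(\ell'(u),\ell'(v))\big|\ \le\ C(\ell)+C(\ell').$$
We often use that distinct values of $J$ differ by at least $1/k^2$, since they are fractions with denominators at most $k$.

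### 2.2 Selecting the pairs

A *query* reveals one value $s(u,v)$. It may depend on earlier answers.

**Problem 1** (ACTIVE-JACCARD-CLUSTERING) Given $V$, $k$, $p$, $\varepsilon\in(0,1]$ and query access to $s$, find a labeling of cost at most $(1+\varepsilon)\mathrm{OPT}$.

Query bounds are worst-case. Running times count arithmetic operations, random draws and queries at unit cost. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nk/\varepsilon)$.

## 3 Problem characterization

We first establish what no algorithm can do. We then describe the geometry that our algorithms exploit.

### 3.1 Hardness results

By averaging over the random bits, it suffices in each proof to consider a deterministic algorithm on a random input.

**Proposition 1** *Suppose that an algorithm finds a zero-cost labeling, whenever one exists, with probability at least $2/3$. It needs $\Omega(n^2)$ queries in each of these cases:*

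1. *$k\ge3$ and the queries are chosen before any answer is seen;*
2. *$p\ge2$ and $J(a,b)$ is replaced by the indicator of $a\cap b\neq\emptyset$.*

*Proof* Choose a pair $\{u,v\}$ uniformly, and let $q$ be the number of queries.

In the first case, label all other objects $\{1\}$. Label $u,v$ either $\{2\},\{2\}$ or $\{2\},\{3\}$, with equal probability. The two resulting inputs differ only in $s(u,v)$, so the success probability is at most $1/2+q/(2P)$.

In the second case, label $u,v$ by $\{1\},\{2\}$ and all other objects by $\{1,2\}$. Then $\{u,v\}$ is the only pair of similarity zero, and a zero-cost output identifies it. The success probability is at most $(q+1)/P$. □

We now turn to adaptive algorithms for the Jaccard coefficient.

**Theorem 1** *There are constants $\varepsilon_0,c_0>0$ such that the following holds. Let $k\ge2$, $\varepsilon\le\varepsilon_0$, $n\ge c_0k^2/\varepsilon^3$ and $h=\min\{p,\lfloor k/2\rfloor\}$. Every algorithm that solves Problem 1 with probability at least $2/3$ makes $\Omega\big(nh/(\varepsilon^2\log^3(1/\varepsilon))\big)$ queries.*

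*Proof* Let the algorithm make $q$ distinct queries. We may assume $q\le\varepsilon P/2$, since otherwise the bound follows from the assumption on $n$.

*The input.* Draw $X\in\{\pm1\}^{n\times h}$ uniformly, with rows $X_u$. For each $i\le h$, the planted labeling $\ell^\circ$ gives $u$ the label $i$ if $X_{ui}=1$, and the label $h+i$ otherwise. Put $z_{uv}=\langle X_u,X_v\rangle$. The planted Jaccard coefficient is $G(z_{uv})$, where $G(z)=(h+z)/(3h-z)$. On $[-h,h]$ we have $1/(4h)\le G'\le1/h$. Set
$$A=\min\Big\{h,\sqrt{8h\ln(1/\varepsilon)}\Big\},\qquad \nu=h/A^2,\qquad \alpha=40\varepsilon/\nu .$$
Then $1/(8\ln(1/\varepsilon))\le\nu\le1$, and $\alpha\le1/2$ for small $\varepsilon_0$.

Let clip denote truncation to $[-1,1]$. Put $b_{uv}=\operatorname{clip}(z_{uv}/A)$ and $\rho_{uv}=|z_{uv}/A-b_{uv}|$. Given $X$, draw independent signs $\sigma_{uv}$ with mean $\alpha b_{uv}$, and let $s(u,v)=G(\sigma_{uv}A)$.

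*Costs.* Write $G(\pm A)=c\pm r$, so that $A/(4h)\le r\le A/h$. For the output $\ell$, let $\mu_{uv}=\operatorname{clip}\big((J(\ell(u),\ell(v))-c)/r\big)$. We omit the subscripts $uv$ when no confusion arises. Under $\ell$, a pair costs at least $r(1-\sigma\mu)$. Under $\ell^\circ$, it costs at most $r(1-\sigma\mu^\circ+4\rho)$, where $\mu^\circ=(G(Ab)-c)/r$ is a function of $b$ with slope at least $1/4$.

Hoeffding's inequality gives $\Pr[|z|>A]\le2\varepsilon^4$. As $\mathbb Ez^2=h$ and $\mathbb Ez^4\le3h^2$, Cauchy–Schwarz gives $\mathbb E\rho\le2\varepsilon^2$ and $\mathbb Eb^2\ge\nu/2$. Since $b$ is symmetric,
$$\mathbb E[\sigma\mu^\circ]=\alpha\,\mathbb E[b\mu^\circ]\ge\alpha\,\mathbb Eb^2/4\ge5\varepsilon .$$
Each of the following events has probability at least $0.99$.

- $\sum\rho\le\varepsilon P/4$, by Markov's inequality.
- $\sum\sigma\mu^\circ\ge4.75\,\varepsilon P$, by Chebyshev's inequality, as the terms are pairwise independent.
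- The sum of $(\sigma-\alpha b)\mu$ over unqueried pairs is at most $\varepsilon P/4$, by Chebyshev's inequality conditioned on $X$ and the answers.
- The operator norm satisfies $\|X\|^2\le2n$, because $\mathbb E\|X^TX-nI\|_F^2\le h^2n$.

With probability above $1/2$, all four events hold and the algorithm succeeds. Then $C(\ell^\circ)\le rP(1-3.75\varepsilon)$, and so $\sum\sigma\mu\ge2.75\,\varepsilon P$. Queried pairs contribute at most $2q\le\varepsilon P$ to $\sum(\sigma-\alpha b)\mu$. Hence $\alpha\sum b\mu\ge1.5\,\varepsilon P$, and the bound on $\sum\rho$ yields
$$\sum z_{uv}\mu_{uv}\ge\theta:=\varepsilon PA/\alpha\qquad\text{and}\qquad\|X\|^2\le2n.\tag{1}$$

*Information.* Now fix an array $\mu$ with entries in $[-1,1]$, and order the objects. We have $\sum z\mu=\sum_u\langle X_u,Y_u\rangle$, where $Y_u=\sum_{v<u}\mu_{uv}X_v$. Revealing the rows one at a time shows that
$$\mathbb E\exp\Big(\lambda\sum_u\langle X_u,Y_u\rangle-\frac{\lambda^2}2\sum_u\|Y_u\|^2\Big)\le1$$
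for every $\lambda$. Under (1) we have $\sum_u\|Y_u\|^2\le2nP$. Taking $\lambda=\theta/(2nP)$, the probability of (1) for this fixed $\mu$ is at most $e^{-\gamma}$, where $\gamma=\theta^2/(4nP)=(n-1)h\nu/12800$.

For the algorithm's $\mu$, that probability exceeds $1/2$. By the data-processing inequality for relative entropy, the mutual information between $X$ and the answers is at least $\gamma/2-\ln2$. Given $X$ and the earlier answers, each answer has relative entropy at most $\alpha^2$ from a fair sign. The mutual information is therefore at most $\alpha^2q$, and $q=\Omega(nh\nu^3/\varepsilon^2)$. □

The running time of an approximation scheme cannot be polynomial in $k$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$. To see this, let $s$ be binary and $k=n$. Order the labels at random and keep only the first label of each object. Two objects keep the same label with probability equal to their Jaccard coefficient [9], so the expected cost is unchanged. The problem is then equivalent to ordinary correlation clustering, which is APX-hard [10].

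### 3.2 Connection with low-dimensional geometry

Let $D(a,b)=2|a\cap b|/(|a|+|b|)$ be the Dice coefficient. Then $J=g(D)$ for $g(t)=t/(2-t)$. On $[-1,1]$,
$$2/9\le g'\le2,\qquad -1/3\le g\le1.\tag{2}$$

**Lemma 1** *There are a Euclidean space $U$ of dimension at most $k^2$ and unit vectors $\varphi(a)\in U$, for $a\in\Lambda$, with $\langle\varphi(a),\varphi(b)\rangle=D(a,b)$. For every $\tau\in(0,1/2)$, one can compute unit vectors $\tilde\varphi(a)\in U$ with $\|\varphi(a)-\tilde\varphi(a)\|\le\tau$ whose span has dimension at most $d=O(k\log(2k)\log(k/\tau))$.*

*Proof* Let $f_\zeta(t)=\sqrt2e^{-\zeta t}\in L^2(0,\infty)$, so that $\langle f_i,f_j\rangle=2/(i+j)$. Define $\varphi(a)\in L^2(0,\infty)^k$ to have coordinate $f_{|a|}$ at each $i\in a$, and zero elsewhere. These vectors have the stated inner products, and their span $U$ has dimension at most $k^2$.

The map $\zeta\mapsto f_\zeta$ is analytic for $\operatorname{Re}\zeta>0$, with $\|f_\zeta\|=(\operatorname{Re}\zeta)^{-1/2}$. For $j\ge0$, its norm is at most $\sqrt2$ on the disc with center $1.5\cdot2^j$ and radius $2^j$. The interval $[2^j,2^{j+1})$ lies within half that radius of the center. By Cauchy's estimate, the first $H$ Taylor terms approximate $f_\zeta$ on this interval within $3\cdot2^{-H}$.

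Take $H=\lceil\log_2(6k/\tau)\rceil$. Every $\varphi(a)$ is then within $\tau/2$ of an explicit vector in a common space of dimension at most $k(1+\log_2k)H$. Project these vectors onto $U$ and normalize them. □

Our sampling probabilities come from the following classical result.

**Fact 1** (Lewis weights [13, 21]) *Let non-zero vectors $\tilde x_v$, for $v$ in a finite set $W$, span a space of dimension at most $d$. There is an invertible linear map on this space that sends each $\tilde x_v$ to $w_v\xi_v$, where $w_v>0$, $\|\xi_v\|=1$ and $\sum_vw_v\xi_v\xi_v^T=I$. The weights are approximated within a factor $2$ by $O(\log(2|W|))$ steps of the iteration $w_v\leftarrow\big(\tilde x_v^T(\sum_u\tilde x_u\tilde x_u^T/w_u)^{-1}\tilde x_v\big)^{1/2}$, started from all ones.*

It follows that
$$\sum_vw_v\le d,\qquad\sum_vw_v\langle\xi_u,\xi_v\rangle\langle\xi_v,\xi_{u'}\rangle=\langle\xi_u,\xi_{u'}\rangle,\qquad\tilde x_u=w_u\sum_v\langle\xi_u,\xi_v\rangle\tilde x_v.\tag{3}$$

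### 3.3 Rigidity of good labelings

Take label sets $a_1,\dots,a_j$ and $b_1,\dots,b_j$, with $j\ge0$. Suppose that the $\varphi(a_i)$ are linearly independent and that $D(a_i,a_{i'})=D(b_i,b_{i'})$ for all $i,i'$. Let $Q:U\to U$ be the linear map that sends each $\varphi(a_i)$ to $\varphi(b_i)$ and vanishes on the orthogonal complement of their span. We call $Q$ an *alignment*. It is an isometry on that span, and there are $2^{O(k^3)}$ alignments.

Fix a labeling $\ell_0$ and write $x_v=\varphi(\ell_0(v))$. An object $v$ is *kept* by $(Q,\ell)$ if $\varphi(\ell(v))=Qx_v$. Otherwise it is *moved*.

**Lemma 2** *If $m>0$ and $\operatorname{dist}(\ell_0,\ell)\le2m$, there is an alignment $Q$ such that $(Q,\ell)$ moves at most $4k^2\sqrt m$ objects.*

*Proof* Join two objects if their Jaccard coefficients under $\ell_0$ and $\ell$ differ. This graph has at most $2k^2m$ edges. Call an object heavy if its degree exceeds $2\sqrt m$, and light otherwise. At most $2k^2\sqrt m$ objects are heavy.

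Choose a maximal set $S$ of pairwise non-adjacent light objects whose vectors $x_v$ are linearly independent. Then $|S|\le k^2$, so $S$ has at most $2k^2\sqrt m$ neighbors. The two labelings of $S$ define an alignment $Q$ that keeps $S$.

Let $u\notin S$ be light, with no neighbor in $S$. By maximality, $x_u=\sum_{v\in S}c_vx_v$ for some coefficients $c_v$. The two labelings have the same Gram matrix on $S\cup\{u\}$, including the diagonal. Hence
$$\Big\|\varphi(\ell(u))-\sum_{v\in S}c_v\varphi(\ell(v))\Big\|=\Big\|x_u-\sum_{v\in S}c_vx_v\Big\|=0,$$
and $u$ is kept. □

## 4 Algorithms

We reduce Problem 1 to an improvement step in Sect. 4.1. The ingredients of that step are developed in Sects. 4.2–4.4 and combined in Sect. 4.5.

### 4.1 The improvement framework

**Problem 2** (IMPROVE) Given a labeling $\ell_0$, a number $m\in[1/(2k^2),n^2]$ and $\eta\in(0,1/200]$, return a labeling. If $C(\ell_0)\le m$, its cost must be at most $\mathrm{OPT}+18\eta m$.

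Let $m_i=n^2/2^i$, and let $I=O(\log(nk))$ be the first index with $m_I<1/(2k^2)$.

**Algorithm 1** `ActiveClustering`

1. Let $\ell_0$ be any labeling, and let $\eta=\varepsilon/200$.
2. For $i=0,\dots,I-1$, let $\ell_{i+1}=\text{IMPROVE}(\ell_i,m_i,\eta)$.
3. Scan $\ell_0,\dots,\ell_I$. Compare each with the labeling retained so far, as described below, and retain the one estimated to be cheaper.
4. Return the retained labeling.

**Lemma 3** *Suppose that each call to* IMPROVE *fails with probability at most $\beta\le1/2$. Then Algorithm 1 solves Problem 1 with probability at least $1-2I\beta$. Line 3 needs $O(I^3\varepsilon^{-2}\log(1/\beta))$ queries.*

*Proof* Assume that no call fails. If $C(\ell_I)\le m_I$, then $\operatorname{dist}(\ell_I,\ell^*)<1/k^2$. The distance is therefore zero, and $\ell_I$ is optimal.

Otherwise, some $i$ has $C(\ell_i)\le m_i$ and $m_i/2<C(\ell_{i+1})\le\mathrm{OPT}+18\eta m_i$. This gives $m_i\le2.5\,\mathrm{OPT}$, and so $C(\ell_{i+1})\le(1+\varepsilon/4)\mathrm{OPT}$.

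To compare $\ell$ and $\ell'$ at positive distance, sample a pair in proportion to its contribution to $\operatorname{dist}(\ell,\ell')$. This takes time $2^{O(k)}$ once the objects are grouped by $(\ell(u),\ell'(u))$. Divide the pair's cost difference by its sampling probability. The result is an unbiased estimate of $C(\ell)-C(\ell')$, bounded in absolute value by $\operatorname{dist}(\ell,\ell')$.

Put $\alpha=\varepsilon/(20I)$. The average of $O(\alpha^{-2}\log(1/\beta))$ such estimates has error at most $\alpha(C(\ell)+C(\ell'))$ with probability at least $1-\beta$. Each comparison then loses a factor of at most $(1+\alpha)/(1-\alpha)\le e^{3\alpha}$. Finally, $(1+\varepsilon/4)e^{3\alpha I}\le1+\varepsilon$. □

### 4.2 Local step: Jaccard triangulation from a sample

In the JACCARD-TRIANGULATION problem of [8], each member $v$ of a set $W$ has a label set $a_v$ and a target $s_v\in[0,1]$. The task is to find a label set $b$ that minimizes $\sum_v|J(b,a_v)-s_v|$. Put $x_v=\varphi(a_v)$, and extend this objective to the unit ball of $U$ by
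$$R(y)=\sum_{v\in W}\big|g(\langle y,x_v\rangle)-s_v\big| .$$
The cost of $b$ is $R(\varphi(b))$. Estimating $R$ on the whole ball will let one sample serve all alignments. We use the following combination of symmetrization and contraction.

**Fact 2** ([20, Lemma 6.3 and Theorem 4.12]) *Let $(f_i,\psi_i)$ be finitely many independent random pairs, each with finitely many outcomes. Here $f_i$ is a bounded real function of a parameter $y$, and $\psi_i:\mathbb R\to\mathbb R$ is $2$-Lipschitz with $\psi_i(0)=0$. Let $\sigma_i$ be independent fair signs, independent of these pairs. For every non-negative convex increasing function $\Phi$,*
$$\mathbb E\,\Phi\Big(\sup_y\Big|\sum_i\big(\psi_i(f_i(y))-\mathbb E\psi_i(f_i(y))\big)\Big|\Big)\le\mathbb E\,\Phi\Big(8\sup_y\Big|\sum_i\sigma_if_i(y)\Big|\Big).$$

**Lemma 4** *Let $\eta,\tau\in(0,1/2)$. By reading $O(k\eta^{-2}\log^3(k|W|/\tau))$ randomly chosen targets, one can form a function $\hat R$ with the following property. For each fixed $y_0$ in the unit ball, with probability at least $1-\tau$, every $y$ in the unit ball satisfies*
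$$\big|\hat R(y)-\hat R(y_0)-R(y)+R(y_0)\big|\le\eta\big(R(y)+R(y_0)\big)+\tau.\tag{4}$$

*Proof* Let $\rho_0=\tau/17$. Take $\tilde x_v=\tilde\varphi(a_v)$ from Lemma 1 with accuracy $\rho_0/(2|W|)$, and apply Fact 1. Normalize the approximate weights and average them with the uniform distribution. This gives a distribution $\pi$ with $\pi_v\ge w_v/(8d)$ and $\pi_v\ge1/(2|W|)$. Draw $v_1,\dots,v_t$ independently from $\pi$, and set
$$\hat R(y)=\frac1t\sum_{i=1}^t\frac{|g(\langle y,x_{v_i}\rangle)-s_{v_i}|}{\pi_{v_i}} .$$

Write $\Gamma(y)=\sum_v|\langle y-y_0,x_v\rangle|$. For $\rho\ge\rho_0$, let $Z_\rho$ be the supremum of the left side of (4) over the points $y$ with $\Gamma(y)\le\rho$. Extend $g$ by constants outside $[-1,1]$. By (2), the $i$th term of $t(\hat R(y)-\hat R(y_0))$ is a $2$-Lipschitz function of
$$f_i(y)=\langle y-y_0,x_{v_i}\rangle/\pi_{v_i},$$
and this function vanishes at zero. So Fact 2 applies.

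Replacing $x_v$ by $\tilde x_v$ changes $\langle y-y_0,x_v\rangle$ by at most $\rho_0/|W|$. When $\Gamma(y)\le\rho$, the last identity in (3) therefore gives
$$\Big|\sum_i\sigma_if_i(y)\Big|\le2\rho\max_{u\in W}|Y_u|+2t\rho_0,\qquad Y_u=\sum_i\sigma_i\frac{w_{v_i}}{\pi_{v_i}}\langle\xi_{v_i},\xi_u\rangle .$$
The terms of $Y_u$ are independent, symmetric and bounded by $8d$. By (3), each has second moment at most $8d$. Hence $\mathbb Ee^{\pm\mu Y_u}\le e^{8dt\mu^2}$ for $0<\mu\le1/(8d)$. Fact 2 with $\Phi(z)=e^{\mu z/(16\rho)}$ and Markov's inequality give
$$\Pr\big[Z_\rho>\eta\rho/9+16\rho_0\big]\le2|W|\exp\big(8dt\mu^2-\mu t\eta/144\big).$$
For $\mu=\eta/(2304d)$, the right side is $2|W|e^{-\Omega(t\eta^2/d)}$.

Since $\Gamma\le2|W|$, it suffices to consider $O(\log(|W|/\tau))$ values $\rho=2^j\rho_0$. With $t=O(d\eta^{-2}\log(|W|/\tau))$, the bound $Z_\rho\le\eta\rho/9+16\rho_0$ holds for all of them with probability at least $1-\tau$. For a given $y$, choose the smallest such $\rho$ that is at least $\Gamma(y)$. Then $\rho\le2\Gamma(y)+\rho_0$, so the error is at most $\frac29\eta\Gamma(y)+\tau$. By (2) and the triangle inequality, $\frac29\Gamma(y)\le R(y)+R(y_0)$. □

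We call $\hat R$ a *sketch*. Equal label sets receive equal weights. Once $W$ is grouped by label set, $\pi$ can thus be computed and sampled in time $2^{O(k)}\mathrm{polylog}(|W|/\tau)$. If $W$ is empty, we put $R=\hat R=0$.

### 4.3 Reduction to a small core

Consider an instance of IMPROVE with $C(\ell_0)\le m$, and write $x_v=\varphi(\ell_0(v))$. Set
$$f=4k^2\sqrt m\ge1,\qquad L=\lceil46k^2f/\eta^2\rceil,\qquad\lambda=\eta m/f .$$
Let $B_1$ be a maximal set of objects with linearly independent vectors. Let $B_2$ be such a set in $V\setminus B_1$, and so on. The *core* is $K=B_1\cup\dots\cup B_L$. For $u\notin K$, the vector $x_u$ lies in the span of the vectors of $B_j$, for every $j\le L$. Moreover,
$$|K|\le k^2L\le188\,k^6\sqrt m/\eta^2.\tag{5}$$

Let $W_u=V\setminus\{u\}$ for $u\notin K$, and let $W_u=V\setminus K$ for $u\in K$. Define
$$e_{uv}(t)=|g(t)-s(u,v)|,\qquad R_u(y)=\sum_{v\in W_u}e_{uv}(\langle y,x_v\rangle).$$
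Let $C_K(\ell)$ be the cost of $\ell$ on pairs inside $K$. Let $C_0\le m$ be the cost of $\ell_0$ on all other pairs, so that $\sum_uR_u(x_u)=2C_0$.

For an alignment $Q$ and a labeling $\ell$, let $X$ be the set of moved objects, and put $y_u=Q^T\varphi(\ell(u))$. These vectors lie in the unit ball. Our surrogate objective is
$$\Psi(Q,\ell)=C_K(\ell)+\sum_{u\in V}R_u(y_u)+\lambda|X| .$$
For fixed $Q$, everything except $C_K$ is a sum of terms that each depend on one object. Call $Q$ *admissible* if $Qx_v\in\varphi(\Lambda)$ for all but at most $f$ objects $v$. Checking this needs no queries.

**Lemma 5**

(a) *If $Q$ is admissible and $\Psi(Q,\ell)\le3m$, then $C(\ell)\le\Psi(Q,\ell)-C_0+\eta m$.*

(b) *Some admissible $Q^*$ satisfies $\Psi(Q^*,\ell^*)\le\mathrm{OPT}+C_0+2\eta m$.*

*Proof* We first show that only pairs of moved objects cause an error. For a pair not inside $K$, let
$$h_{uv}=e_{uv}\big(D(\ell(u),\ell(v))\big)-e_{uv}(\langle y_u,x_v\rangle)-e_{uv}(\langle y_v,x_u\rangle)+e_{uv}(\langle x_u,x_v\rangle).$$
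By (2), $|h_{uv}|\le3$. Suppose that $v$ is kept. Then $D(\ell(u),\ell(v))=\langle y_u,x_v\rangle$. Also $\|Qx_v\|=\|x_v\|$, so $y_v=Q^TQx_v=x_v$. Hence $h_{uv}=0$, and the same holds if $u$ is kept. Summing over the pairs not inside $K$ gives
$$\Big|C(\ell)+C_0-C_K(\ell)-\sum_uR_u(y_u)\Big|\le3|X|\,|X\setminus K|.\tag{6}$$

Next we show that moving an object outside the core is expensive. Let $Q$ be admissible and $u\in X\setminus K$. Since $\varphi(\ell(u))\ne Qx_u$ and $\|Qx_u\|\le1$, we have $\langle y_u,x_u\rangle<1$. Thus $y_u-x_u$ is not orthogonal to $x_u$. Each of $B_1,\dots,B_L$ therefore contains an object $v$ with $\langle y_u,x_v\rangle\ne\langle x_u,x_v\rangle$.

At least $L-f$ of these objects satisfy $Qx_v\in\varphi(\Lambda)$. For them, $g(\langle y_u,x_v\rangle)$ and $g(\langle x_u,x_v\rangle)$ are distinct Jaccard coefficients. By the triangle inequality, $R_u(y_u)+R_u(x_u)\ge(L-f)/k^2\ge45f/\eta^2$. Summing over $u$, we obtain
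$$\frac{45f}{\eta^2}\,|X\setminus K|\le\sum_uR_u(y_u)+2m.\tag{7}$$

In (a), the bound on $\Psi$ gives $|X|\le3f/\eta$, and (7) gives $|X\setminus K|\le\eta^2m/(9f)$. The right side of (6) is then at most $\eta m$, which proves (a).

For (b), note that $\operatorname{dist}(\ell_0,\ell^*)\le2m$. Lemma 2 provides $Q^*$ with $|X|\le f$, and this alignment is admissible. By (6), $\sum_uR_u(y_u)\le2m+3f|X\setminus K|$. Substituting in (7) gives $42f|X\setminus K|\le4\eta^2m$. So the right side of (6) is at most $\eta m$. As $\lambda|X|\le\eta m$, (b) follows. □

### 4.4 Labeling the core

Suppose that we have a non-empty list $\mathcal Q$ and, for each $Q\in\mathcal Q$ and $u\in V$, a known table $c_u^Q:\Lambda\to\mathbb R$. Define
$$\hat\Psi(Q,\ell)=C_K(\ell)+\sum_{u\in V}c_u^Q(\ell(u)),\qquad o_Q=\sum_{u\in V}\min_bc^Q_u(b).$$
We minimize $\hat\Psi$ by guessing the labels of small samples and extending them in batches [16, 23]. The additive accuracy $\delta$ that we need is polynomially small in $k$. It is therefore essential that $\delta$ affect the number of queries per object only logarithmically.

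**Lemma 6** *Let $\eta,\delta,\beta\in(0,1/2)$. There is an algorithm whose output $(Q,\ell)$ satisfies, for any fixed $Q^*\in\mathcal Q$ and labeling $\ell^*$, with probability at least $1-\beta$,*
$$\hat\Psi(Q,\ell)\le\hat\Psi(Q^*,\ell^*)+\eta\big(\hat\Psi(Q^*,\ell^*)-o_{Q^*}\big)+\delta|K|^2 .$$
*It makes $O(|K|k\eta^{-2}\log^5(k/\delta))+\mathrm{poly}(k,1/\delta,\log|\mathcal Q|)\log^2(1/\beta)$ queries. It takes time $n\cdot\mathrm{poly}(|\mathcal Q|,1/\eta,\log(1/\beta))\cdot2^{\mathrm{poly}(k/\delta)}$.*

*Proof* Let $N=|K|$, and let $\bar c^Q_u=c_u^Q-\min_bc_u^Q(b)$. Give each object outside $K$ a label set with $\bar c_u^Q=0$. Then $\hat\Psi=o_Q+F_Q$, where
$$F_Q(\ell)=C_K(\ell)+\sum_{u\in K}\bar c_u^Q(\ell(u)).$$
Call $b$ *allowed* for $u$ if $\bar c^Q_u(b)\le N$. A minimizer of $F_Q$ uses only allowed sets, since relabeling one object changes $C_K$ by less than $N$. Set
$$\delta'=\delta/32,\qquad T=\lceil1/\delta'\rceil,\qquad\eta'=\frac{\eta}{24(1+\ln T)},\qquad t=\big\lceil(k+\ln(2/\delta'))/\delta'^2\big\rceil .$$

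*Candidates.* A *trial* consists of the following independent choices. Each object of $K$ is put in one of the batches $K_1,\dots,K_T$, uniformly at random. For each $j\le T$, a sequence $S_j$ of $t$ uniform objects of $K$ is drawn. Each object also receives its own random bits.

A *seed* assigns a label set to each of the $Tt$ sample positions. A trial, a seed and an element $Q\in\mathcal Q$ determine a *candidate* labeling, as follows. For $u\in K_j$, let $R$ be the triangulation objective against the positions of $S_j$ not occupied by $u$. Its label sets come from the seed, and its targets are the similarities to $u$. Using the bits of $u$, form a sketch $\hat R$ with parameters $\eta'$ and $\delta'$. Give $u$ an allowed set $b$ that minimizes $\bar c_u^Q(b)+(N/t)\hat R(\varphi(b))$, breaking ties in a fixed order.

*A good candidate exists.* Take $Q=Q^*$ and omit it from the notation. Let $\ell^0$ minimize $F$. For $j=1,\dots,T$, define the seed on $S_j$ to agree with $\ell^{j-1}$, and obtain $\ell^j$ by relabeling $K_j$ with the rule above. Then $\ell^T$ is one of the trial's candidates.

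Condition on the batches and on $\ell^{j-1}$. For $u\in K$, define
$$A_u(b)=\bar c_u(b)+\sum_{v\in K\setminus\{u\}}\big|J(b,\ell^{j-1}(v))-s(u,v)\big| .$$
Let $u\in K_j$, and let $\tilde A_u(b)=\bar c_u(b)+(N/t)R(\varphi(b))$. The sample $S_j$ is independent of the conditioning, so $\tilde A_u$ is an unbiased estimate of $A_u$. By Hoeffding's inequality, $|\tilde A_u(b)-A_u(b)|\le\delta'N$ for all $b$, except with probability $\delta'$.

Let $a=\ell^{j-1}(u)$ and $b=\ell^j(u)$. The set $a=\ell^0(u)$ is allowed. By Lemma 4 with $y_0=\varphi(a)$, except with probability $\delta'$,
$$\tilde A_u(b)-\tilde A_u(a)\le\eta'\big(\tilde A_u(b)+\tilde A_u(a)\big)+\delta'N .$$
When both estimates hold, $A_u(b)\le(1+3\eta')A_u(a)+5\delta'N$. In every case, $A_u(b)\le2N$. The conditional expectation of $A_u(b)-A_u(a)$ is therefore at most $3\eta'A_u(a)+9\delta'N$.

Relabeling all of $K_j$ at once increases $F$ by at most the sum of these differences, plus $2$ for each pair inside $K_j$. This last contribution has expectation at most $N^2/T^2$.

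Now condition only on the earlier batches and on $\ell^{j-1}$. Each remaining object lies in $K_j$ with probability $1/(T-j+1)$. Also, $\sum_{u\in K}A_u(\ell^{j-1}(u))\le2F(\ell^{j-1})$. Hence
$$\mathbb EF(\ell^j)\le\Big(1+\frac{6\eta'}{T-j+1}\Big)\mathbb EF(\ell^{j-1})+\frac{10\delta'N^2}{T}.$$
The product of the $T$ factors is at most $e^{\eta/4}\le1+\eta/2$. So the non-negative variable $F(\ell^T)-F(\ell^0)$ has expectation at most $\eta F(\ell^0)/2+15\delta'N^2$. By Markov's inequality, with probability at least $1/2$,
$$F(\ell^T)\le(1+\eta)F(\ell^0)+30\delta'N^2.\tag{8}$$
We make $\lceil\log_2(2/\beta)\rceil$ trials. With probability at least $1-\beta/2$, some candidate satisfies (8).

*Selecting a candidate.* There are at most $M=|\mathcal Q|\,2^{kTt}\lceil\log_2(2/\beta)\rceil$ candidates. For a candidate $\ell$, the quantity $F_Q(\ell)/N^2$ is the mean, over uniform $(u,v)\in K^2$, of
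$$\tfrac12\mathbf 1[u\ne v]\,\big|J(\ell(u),\ell(v))-s(u,v)\big|+\bar c_u^Q(\ell(u))/N\ \in[0,3/2].$$
One fresh sample of $O(\delta'^{-2}\log(M/\beta))$ pairs estimates $F_Q$ within $\delta'N^2$ for all candidates, with probability at least $1-\beta/2$. Query these pairs, and also query their endpoints against every $S_j$ of every trial. The answers determine the labels of the endpoints under every candidate.

Select the candidate with the least estimate of $o_Q+F_Q$, and evaluate only that candidate on all of $K$. The selection loses at most $2\delta'N^2$. Since $F(\ell^0)\le\hat\Psi(Q^*,\ell^*)-o_{Q^*}$, the guarantee follows from (8).

The final evaluation uses $O(k\eta'^{-2}\log^3(kt/\delta'))$ queries per object of $K$, which gives the first term of the query bound. The selection gives the second term. The time bound follows by enumerating the $M$ candidates. □

### 4.5 The approximation scheme

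**Algorithm 2** `Improve`$(\ell_0,m,\eta)$, with failure probability $\beta$

1. Compute the core $K$ and the list $\mathcal Q$ of admissible alignments.
2. For each $u\in V$, form one sketch $\hat R_u$ of $R_u$, with parameters $\eta$ and $\tau=\min\{\eta m,\beta/2\}/n$.
3. Tabulate $c_u^Q(b)=\hat R_u(Q^T\varphi(b))+\lambda\,\mathbf 1[\varphi(b)\ne Qx_u]$.
4. Apply Lemma 6 with $\eta$, $\delta=\eta^5/(188^2k^{12})$ and failure probability $\beta/2$. Return its labeling.

The list $\mathcal Q$ is non-empty because it contains the identity. Line 3 makes no further queries.

**Theorem 2** *For all $1\le p\le k$, $\varepsilon\in(0,1]$ and similarities in $[0,1]$, Problem 1 can be solved with probability at least $1-1/n$ using*
$$O\big(nk\varepsilon^{-2}\log^6(nk/\varepsilon)\big)+\mathrm{poly}(k/\varepsilon)\log^3n$$
*queries and time $2^{\mathrm{poly}(k/\varepsilon)}\,n\,\mathrm{polylog}\,n$.*

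*Proof* We show that Algorithm 2 solves IMPROVE. Assume $C(\ell_0)\le m$. With probability at least $1-\beta/2$, every sketch $\hat R_u$ satisfies (4) with $y_0=x_u$.

Let $\kappa=\sum_u(\hat R_u(x_u)-R_u(x_u))$. This number is unknown, but it depends on neither $Q$ nor $\ell$. Sum (4) over all objects, using $\sum_uR_u(x_u)\le2m$ and $n\tau\le\eta m$. For all $Q$ and $\ell$, we obtain
$$\big|\hat\Psi(Q,\ell)-\kappa-\Psi(Q,\ell)\big|\le\eta\Psi(Q,\ell)+3\eta m,\qquad o_Q\ge\kappa-3\eta m.\tag{9}$$

Take $Q^*$ from Lemma 5(b), and write $\Psi^*=\Psi(Q^*,\ell^*)\le2.01m$. By (9), $\hat\Psi(Q^*,\ell^*)-o_{Q^*}\le3m$. By (5), $\delta|K|^2\le\eta m$. Unless line 4 fails, its output therefore satisfies $\hat\Psi(Q,\ell)\le\hat\Psi(Q^*,\ell^*)+4\eta m$. Applying (9) to both sides gives
$$\Psi(Q,\ell)\le\frac{(1+\eta)\Psi^*+10\eta m}{1-\eta}\le\Psi^*+15\eta m\le3m .$$
The two parts of Lemma 5 now yield $C(\ell)\le\mathrm{OPT}+18\eta m$.

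Apply Lemma 3 with $\beta=1/(2In)$. We have $\log|\mathcal Q|=O(k^3)$ and $1/\delta=\mathrm{poly}(k/\varepsilon)$. Whether or not $C(\ell_0)\le m$, each of the $I$ calls makes $O(nk\varepsilon^{-2}\log^5(nk/\varepsilon))+\mathrm{poly}(k/\varepsilon)\log^2n$ queries.

With the objects grouped by label set, each non-empty $B_j$ is found in time $2^{O(k)}$. Lines 1–3 thus take time $2^{O(k^3)}\varepsilon^{-2}n\,\mathrm{polylog}(n/\varepsilon)$. Lemma 6 bounds the time of line 4. □

**Corollary 1** *Let $p\ge k/2\ge1$ and $\varepsilon\le\varepsilon_0$, and let $n$ exceed a sufficiently large fixed polynomial in $k/\varepsilon$. The randomized query complexity of Problem 1 is $nk/\varepsilon^2$, up to powers of $\log n$.*

## 5 Overlapping clustering with many labels

The polynomials in Theorem 2 have large degree, so its query bound is informative only when $n$ is much larger than $k/\varepsilon$. In this section we remove that restriction. The price is one more factor of $k$ and an exhaustive search.

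**Theorem 3** *For all $n$, $k$, $p$ and $\varepsilon$, Problem 1 can be solved with probability at least $2/3$ using $\tilde O(nk^2/\varepsilon^2)$ queries, if the running time is unrestricted.*

*Proof* By Lemma 3, it suffices to solve IMPROVE with failure probability $\beta=1/(6I)$. Let $\tau=\eta\beta m/(100n^2)$. Take $\tilde x_v=\tilde\varphi(\ell_0(v))$ from Lemma 1 with accuracy $\tau$, and let $w_v,\xi_v$ be as in Fact 1.

Query each pair independently with probability $\pi_{uv}=\min\{1,q(w_u+w_v)\}$, where $q=c\,d\log n/(\eta\beta)^2$ for a large constant $c$. The expected sample size is at most $qnd$. If it exceeds $2qnd/\beta=\tilde O(nk^2/\varepsilon^2)$, make no queries and return $\ell_0$. This happens with probability at most $\beta/2$.

Let $\hat C$ be the cost on the sample, with weights $1/\pi_{uv}$. Return a minimizer of $\hat C$ over $\mathcal B=\{\ell:\operatorname{dist}(\ell_0,\ell)\le2m\}$. If $C(\ell_0)\le m$, then $\ell^*\in\mathcal B$, and the output costs at most $\mathrm{OPT}+2\,\mathrm{Err}$, where
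$$\mathrm{Err}=\max_{\ell\in\mathcal B}\big|\hat C(\ell)-\hat C(\ell_0)-C(\ell)+C(\ell_0)\big| .$$
By Markov's inequality, it remains to prove $\mathbb E\,\mathrm{Err}\le\eta\beta m/2$.

Let $\tilde X$ and $Y$ have rows $\tilde x_v$ and $\varphi(\ell(v))$, and put $\Delta=YY^T-\tilde X\tilde X^T$. This matrix has zero diagonal. By (2), its entrywise norm satisfies $\|\Delta\|_1\le18m+2\tau n^2\le20m$ for $\ell\in\mathcal B$.

Let $Z$ be the symmetric matrix with entry $\pm1/\pi_{uv}$, with independent fair signs, at each sampled pair with $\pi_{uv}<1$, and with zeros elsewhere. Apply Fact 2, and then replace $\varphi(\ell_0(v))$ by $\tilde x_v$. This gives
$$\mathbb E\,\mathrm{Err}\le4\,\mathbb E\max_{\ell\in\mathcal B}|\langle Z,\Delta\rangle|+8\tau n^2.\tag{10}$$

Let $\Xi$ be the Gram matrix of the $\xi_v$, let $S=\operatorname{diag}(w_v)$, and let $\Pi=S\Xi$. By (3), $\Xi S\Xi=\Xi$ and $\Pi\tilde X=\tilde X$. Hence
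$$M=(\mathrm{Id}-\Pi)\Delta(\mathrm{Id}-\Pi)^T=(\mathrm{Id}-\Pi)YY^T(\mathrm{Id}-\Pi)^T$$
is positive semidefinite. Since $\Delta$ has zero diagonal,
$$\operatorname{tr}(S^{-1}M)=\langle\Delta,S^{-1}-\Xi\rangle=-\langle\Delta,\Xi\rangle\le\|\Delta\|_1 .$$

Write $Z'=S^{1/2}ZS^{1/2}$. The trace bound gives $|\langle Z,M\rangle|\le\|Z'\|\,\|\Delta\|_1$. The columns of $S^{1/2}\Xi$ are unit vectors, so every entry of $\Pi^TZ\Pi$ is at most $\|Z'\|$ in absolute value. Expanding $\Delta=\Pi\Delta+\Delta\Pi^T-\Pi\Delta\Pi^T+M$, we conclude that
$$|\langle Z,\Delta\rangle|\le2\|\Delta\|_1\Big(\max_{u,v}|(\Pi^TZ)_{uv}|+\|Z'\|\Big).\tag{11}$$

The matrix Bernstein inequality [27, Theorem 6.1.1] concerns a sum of independent, centered, symmetric matrices of order at most $n$. If each has norm at most $b$, and the sum of their expected squares has norm at most $\nu$, then the sum has expected norm $O(\sqrt{\nu\log n}+b\log n)$.

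For $Z'$, with one summand per pair, we can take $b=1/q$. The sum of the expected squares is diagonal, with entries at most $\sum_vw_v/q\le d/q$.

Each entry $(\Pi^TZ)_{uv}=\sum_{u'}\Xi_{uu'}w_{u'}Z_{u'v}$ is a sum of independent centered terms bounded by $1/q$. By (3), its variance is at most $1/q$. The scalar Bernstein inequality and a union bound control the largest entry.

The bracket in (11) therefore has expectation $O(\sqrt{d\log n/q})$. For large $c$, (10) gives $\mathbb E\,\mathrm{Err}\le\eta\beta m/2$. □

## 6 Related work

We discuss correlation clustering, overlapping clustering, matrix factorization and sampling techniques in turn.

### 6.1 Correlation clustering

For a fixed number of disjoint clusters and binary similarities, Giotis and Guruswami [15] gave the first approximation scheme for minimizing disagreements. Karpinski and Schudy [19] reduced its running time to $n^22^{O(k^6/\varepsilon^2)}$. Both works separate clear-cut objects from the rest, which they handle by additive approximation. Our core plays a similar role.

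The closest predecessors of this paper are also about disjoint clusters. Ailon, Begleiter and Ezra [1] obtain relative error from $n\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$ queries, given an optimizer for the sampled objective. The idea of repeatedly estimating cost differences from a current solution, used in Sects. 4.1 and 5, is theirs. Ailon and Karnin [2] give an approximation scheme with $O(\varepsilon^{-14}k^{36}n\log n)$ queries and time $n^{\mathrm{poly}(k/\varepsilon)}$. Bonchi, García-Soriano and Kutzkov [7] give sublinear algorithms with an additive error.

### 6.2 Overlapping clustering

The objective, the triangulation subproblem and the question of active selection are due to Bonchi, Gionis and Ukkonen [8]. We know of no published multiplicative guarantee for their Jaccard objective with fractional similarities and $p>1$.

Huleihel et al. [18] recover a hidden overlapping clustering from queries about shared clusters, under generative or structural assumptions and possibly random noise. One of their factorization procedures guesses the memberships of a basis, as our alignments do. Chen et al. [11] study symmetric sparse Boolean factorization, with additive guarantees in the worst case.

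### 6.3 Matrix factorization

Approximation schemes for binary low-rank factorization [4, 14, 28] choose the two factors separately and read the whole matrix. Here a single labeling determines both sides, and the similarity is not bilinear.

Musco and Woodruff [24] and Bakshi, Chepurko and Woodruff [3] compute relative-error low-rank approximations from few entries when the input is positive semidefinite. For corrupted correlation matrices, the guarantee in [3] is additive. In our setting the input is arbitrary. The positive semidefinite structure belongs to the solutions, and their fixed diagonal is what makes relative error possible.

### 6.4 Sampling techniques

The Euclidean nature of the Dice coefficient is classical [17], as is the low numerical rank of Cauchy matrices behind Lemma 1 [6]. The proof of Lemma 4 adapts the argument of Cohen and Peng [13]. Lewis weights were used to estimate cost differences in active $\ell_1$ regression in [12, 26], and with Lipschitz link functions in [22]. Repeatedly removing bases is the linear-algebra analogue of the forest decomposition of Nagamochi and Ibaraki [25]. The batch argument in Lemma 6 follows Goldreich, Goldwasser and Ron [16] and Mathieu and Schudy [23].

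## 7 Conclusions and future work

For fixed $k$ and $\varepsilon$, overlapping correlation clustering with the Jaccard coefficient can be approximated within $1+\varepsilon$ in time nearly linear in the number of objects. Without a local constraint, for $k\ge2$, small $\varepsilon$ and large $n$, about $k/\varepsilon^2$ similarities per object are necessary and sufficient, up to logarithmic factors. The set-intersection measure needs a constant fraction of all pairs already with two labels.

Several questions remain. The exponents in Theorem 2 are large, and we make no claim that the algorithm is practical. It would be interesting to know whether $\tilde O(nk/\varepsilon^2)$ queries suffice for every $n$. For $p$ much smaller than $k$, our upper and lower bounds differ by a factor of about $k/p$. Finally, our triangulation step reads few targets but enumerates all label sets, so it does not give an algorithm for JACCARD-TRIANGULATION that is polynomial in $k$.
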